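# Short Proofs of the Limits of Maxing

Claude

*Autonomous unpublished manuscript*

## Abstract

Falahatgar et al. (2018) showed that PAC maximum selection (maxing) needs $\Omega(n^2)$ comparisons under Weak Stochastic Transitivity, but only linearly many under Medium Stochastic Transitivity. We give short, self-contained proofs of both statements. The lower bound follows by closing a hidden path into a cycle and counting once. The upper bound follows from a single sampling loop that serves all confidence levels and has a worst-case comparison bound.

## 1. Introduction

### 1.1. Background and motivation

With reliable comparisons, one pass finds the best of $n$ elements. With random comparisons, the cost depends on how transitive the preferences are. The leading result of (Falahatgar et al., 2018), their Theorem 1, says that a consistent order alone is of little use: any algorithm needs about as many comparisons as there are pairs. Their Theorem 8 complements it by showing that a little more transitivity restores linear complexity.

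Both statements are simple, but each has a proof of several pages. Our main goal is a short proof of the first. We also simplify the second, so that the whole separation is covered. Their results on ranking and on estimating probabilities are independent of these two and are not treated here.

### 1.2. Notation and problem formulation

The elements are $[n]=\{1,\dots,n\}$, with $n\ge2$. A comparison of $i$ and $j$ is won by $i$ with an unknown probability $p_{i,j}=1-p_{j,i}$, independently of earlier comparisons. Write $\tilde p_{i,j}=p_{i,j}-\frac12$ and $\tilde p_{i,i}=0$. Logarithms are natural unless a base is shown.

A model has *Weak Stochastic Transitivity (WST)* if some total order $\succ$ satisfies $\tilde p_{i,j}\ge0$ for all $i\succ j$. It has *Medium Stochastic Transitivity (MST)* if in addition $\tilde p_{i,k}\ge\min(\tilde p_{i,j},\tilde p_{j,k})$ for all $i\succ j\succ k$.

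For $t\ge0$, let
$$B_t(a)=\{x:\tilde p_{x,a}>t\}$$
be the set of elements that beat $a$ by more than $t$. We call $a$ an *$\epsilon$-maximum* if $B_\epsilon(a)=\emptyset$. For $0<\epsilon<1/2$ and $0<\delta\le1/2$, PAC maxing is the task of finding one with probability at least $1-\delta$.

Algorithms may be adaptive and randomized. Labels carry no information, so an algorithm for a model must work for every labelling of its elements.

### 1.3. Related work

The closest work is (Falahatgar et al., 2018), which contains the only earlier proofs of the two theorems that we know of. From it we take the hard model and its reduction to a jigsaw puzzle. We also take the idea of improving an anchor element on growing samples with growing thresholds, used there for large $\delta$. Good anchors go back to (Falahatgar et al., 2017).

Several neighbouring lower bounds are known. (Roughgarden, 2018) presents a linear bound for finding the end of a hidden path when a query returns the neighbours of a vertex. (Mande et al., 2025) prove a quadratic bound for learning an entire hidden matching from edge queries. (Saad et al., 2026) prove lower bounds for identifying an exact Condorcet winner without assuming transitivity.

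Our tools are standard. Counting transcripts by the positions of their "yes" answers is folklore in combinatorial search. Altering an input at an unqueried place is the usual argument for unstructured search. The halving step of our algorithm is the median elimination of (Even-Dar et al., 2006). The fact that a solution for a random sample has few violators is familiar from (Clarkson, 1995). Beyond elementary probability, the only result we use without proof is Hoeffding's inequality.

## 2. New results and Outline

**Lower bound** The original proof controls the conditional law of a hidden path after every question. It separates heavily and lightly queried elements, builds two families of block rearrangements of permutations, and applies a negative binomial tail bound. Can this be avoided?

Yes. We run the algorithm on a cycle, where there is no correct answer, and cut the cycle afterwards. One union bound then gives Theorem 1 in Section 3, for the original model and every $n\ge2$.

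**Upper bound** The original algorithm treats three ranges of $\delta$ separately. Is one loop enough?

Yes. Theorem 3 in Section 4 covers the whole original range of $\delta$, and its comparison bound holds on every run.

| | (Falahatgar et al., 2018) | This paper |
|---|---|---|
| WST: few links are found | rearrangements and a tail bound | one binomial coefficient |
| WST: few links do not reveal the maximum | further rearrangements | delete a link of a cycle |
| MST: algorithm | nine procedures, three ranges of $\delta$ | three procedures, no cases |
| MST: comparison bound | with probability $1-\delta$ | always |

*Table 1.* The two sets of proofs.

## 3. PAC maxing for WST

Fix $0\le\mu\le1/n^2$. For an ordering $a_1,\dots,a_n$ of $[n]$, consider the model
$$\tilde p_{a_i,a_{i+1}}=\tfrac12,\qquad \tilde p_{a_i,a_j}=\mu\quad(j>i+1).\tag{1}$$
It satisfies WST with $a_1\succ\dots\succ a_n$. Every element except $a_1$ always loses to its predecessor, so $a_1$ is the only $1/4$-maximum. The model of (Falahatgar et al., 2018) is the case $0<\mu<1/n^{10}$.

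The informative pairs $(a_i,a_{i+1})$ form a hidden path, and the task is to find its first element. A random path is a random cycle with one random link deleted. To notice the deletion, an algorithm must ask about that very link. Hence it must be able to find a constant fraction of the links of the intact cycle, and counting shows that this takes quadratically many questions.

Theorem 1 states the resulting bound. Appendix A gives the full proof.

**Theorem 1.** *Let $n\ge2$ and let the ordering in (1) be uniformly random. For any algorithm, the probability that it outputs a $1/4$-maximum after at most $n^2/100$ comparisons is at most $0.76$. Consequently, finding a $1/4$-maximum of this WST model with probability at least $7/8$ requires $\Omega(n^2)$ comparisons, even in expectation.*

## 4. PAC maxing for MST

**Outline** The algorithm keeps an anchor that few elements beat by much. In each round it doubles its sample size and calls IMPROVE to replace the anchor by an approximate maximum of the sample. The last sample is all of $[n]$.

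### 4.1. IMPROVE

**EST** The routine EST$(x,y,\gamma,\eta)$ compares $x$ and $y$ a total of $\lceil\frac1{2\gamma^2}\log\frac2\eta\rceil$ times and returns the fraction won by $x$, minus $\frac12$. If $x=y$ it returns $0$. Call the result *accurate* if it is within $\gamma$ of $\tilde p_{x,y}$.

By (Hoeffding, 1963), the average of $s$ independent $\{0,1\}$ variables differs from its expectation by more than $\gamma$ with probability at most $2e^{-2s\gamma^2}$. So EST is accurate with probability at least $1-\eta$.

**IMPROVE** This routine repeatedly discards the half of the sample that does worst against the anchor. Once few elements remain, it estimates all their pairs and climbs from the anchor.

**Algorithm 1** IMPROVE

1. **inputs** set $Q$, anchor $a$, threshold $t$, accuracy $\gamma$, integer $m$, confidence $\eta$
2. $X\leftarrow Q$
3. **for** $j=1,2,\dots$, as long as $|X|>4m$:
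   - give each $x\in X$ the score EST$(x,a,\gamma,\eta_j)$, where $\eta_j=\eta/(10m2^j)$
   - keep in $X$ only the $\lceil|X|/2\rceil$ highest scorers, breaking ties arbitrarily
4. $\hat p_{x,y}\leftarrow$ EST$(x,y,\gamma,\eta/(40m^2))$ for all $x\in X$ and $y\in X\cup\{a\}$
5. $b\leftarrow a$
6. **repeat** $|X|$ times: if some $x\in X$ has $\hat p_{x,b}>t+3\gamma$, set $b\leftarrow x$
7. **return** $b$

Lemma 2 gives the cost and the guarantee of IMPROVE. It is proved in Appendix B.2.

**Lemma 2.** *Assume MST, and let $t\ge0$, $m\ge1$ and $0<\gamma,\eta\le1/2$. IMPROVE always uses $\mathcal O\big(\frac{|Q|+m^2}{\gamma^2}\log\frac m\eta\big)$ comparisons. If $|Q\cap B_t(a)|\le m$, then with probability at least $1-\eta$ its output satisfies*
$$b\in B_t(a)\cup\{a\}\qquad\text{and}\qquad Q\cap B_{t+4\gamma}(b)=\emptyset.$$

### 4.2. Full Algorithm

Define
$$K=\lfloor\log_2n\rfloor,\qquad t_k=\frac{\epsilon}{k+1},\qquad \ell_k=4k+\Big\lceil2\log\frac{16}\delta\Big\rceil.$$

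**Algorithm 2** DOUBLING-MAX

1. **inputs** set $[n]$, bias $\epsilon$, confidence $\delta$
2. $r_{K+1}\leftarrow$ any element
3. **for** $k=K,K-1,\dots,0$:
   - draw a fresh uniformly random set $Q_k\subseteq[n]$ of size $\lceil n/2^k\rceil$
   - $r_k\leftarrow$ IMPROVE$\big(Q_k,\ r_{k+1},\ t_{k+1},\ (t_k-t_{k+1})/4,\ 60\ell_k,\ e^{-\ell_k}\big)$
4. **return** $r_0$

Theorem 3 includes the guarantee of Theorem 8 in (Falahatgar et al., 2018). It is proved in Appendix B.3.

**Theorem 3.** *Under MST, DOUBLING-MAX outputs an $\epsilon$-maximum with probability at least $1-\delta$. With $L=\log\frac1\delta$, it always uses $\mathcal O\big((nL+L^3\log^5n)/\epsilon^2\big)$ comparisons. For $\delta\ge\min(1/n,e^{-n^{1/4}})$, this is $\mathcal O\big(\frac n{\epsilon^2}\log\frac1\delta\big)$.*

## 5. Conclusion

Maxing is quadratic under WST because locating the missing link of a cycle requires finding many of its links. It is linear under MST because beating an element by more than a fixed threshold is then a transitive relation, which lets progress on one sample carry over to the next.

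## A. Lower bound for WST

**Outline:** We bound the chance of solving a noiseless puzzle, and then use the puzzle's questions to simulate comparisons.

### A.1. Lower bound for Jigsaw Puzzle

An ordering $a_1,\dots,a_n$ of $[n]$ defines a *path* with *head* $a_1$ and *links* $(a_1,a_2),\dots,(a_{n-1},a_n)$. Adding the link $(a_n,a_1)$ gives a *cycle*. There are $(n-1)!$ cycles, and each path comes from exactly one of them by deleting one link.

A *solver* adaptively asks questions of the form "is $(i,j)$ a link?" and then outputs an element.

**Lemma 4.** *Let $1\le k<n$. A solver that asks at most $q$ questions outputs the head of a uniformly random path with probability at most*
$$\frac kn+\left(\frac{eq}{k(n-k)}\right)^k.$$

*Proof.* By averaging, we may fix the solver's random bits. We may also assume that it never repeats a question, and that on any sequence of answers it outputs some element after at most $q$ questions.

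Generate the path by deleting a uniformly random link from a uniformly random cycle $C$. Consider the run of the solver on the intact cycle $C$.

*Suppose this run gets fewer than $k$ "yes" answers,* and let $v$ be its output. If the deleted link was not asked about, the run on the path is identical and also outputs $v$. This output is correct only if the deleted link is the one entering $v$. So at most $(k-1)+1$ of the $n$ deletions lead to success, and these cycles contribute at most $k/n$.

*Now count the cycles whose run gets at least $k$ "yes" answers.* There are at most $\binom qk$ choices for the times of the first $k$ of them. These times determine every answer up to the $k$th "yes". Since the solver is deterministic, they also determine its questions up to that point, and hence $k$ distinct links of $C$.

These links join the elements into $n-k$ chains, counting single elements as chains. A cycle containing the links is a cyclic order of the chains, so there are $(n-k-1)!$ such cycles. The probability of this case is therefore at most
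$$\binom qk\frac{(n-k-1)!}{(n-1)!}\le\left(\frac{eq}k\right)^k\frac1{(n-k)^k}.\qquad\square$$

### A.2. Proof for Theorem 1

*Proof.* Stop the algorithm after $N=\lfloor n^2/100\rfloor$ comparisons, with an arbitrary output if it has not finished. Replacing $\mu$ by $0$ changes its probability of outputting $a_1$ by at most $N\mu\le0.01$. Indeed, the two runs can be coupled so that, while they agree, the next outcome differs with probability at most $\mu$.

When $\mu=0$, a solver can simulate a comparison of $i$ and $j$ by asking about $(i,j)$ and $(j,i)$. If one of these is a link, its first element wins. Otherwise a fair coin decides.

Apply Lemma 4 with $q=2N\le n^2/50$ and $k=\lfloor n/2\rfloor$. Since $k(n-k)\ge2n^2/9$ and $9e/100<1/4$, the success probability in model (1) is at most
$$\frac12+\left(\frac{9e}{100}\right)^k+0.01\le0.76.$$

An algorithm that succeeds with probability at least $7/8$ must therefore make more than $n^2/100$ comparisons with probability at least $7/8-0.76>1/10$. This holds for a random ordering, and hence for some fixed ordering. $\square$

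## B. PAC maxing for MST

### B.1. Property of MST

We use MST only through the following observation, a form of Lemma 16 in (Falahatgar et al., 2018).

**Lemma 5.** *Under MST, if $t\ge0$ and $b\in B_t(a)\cup\{a\}$, then $B_t(b)\subseteq B_t(a)$.*

*Proof.* Let $b\in B_t(a)$ and $x\in B_t(b)$. Both $\tilde p_{x,b}$ and $\tilde p_{b,a}$ are positive, which forces $x\succ b\succ a$. Hence $\tilde p_{x,a}\ge\min(\tilde p_{x,b},\tilde p_{b,a})>t$. $\square$

### B.2. Proof for Lemma 2

*Proof.* **Comparisons.** Pass $j$ scores $\mathcal O(|Q|/2^j)$ elements, each with $\mathcal O\big((j+\log\frac m\eta)/\gamma^2\big)$ comparisons. Step 4 makes at most $4m(4m+1)\le20m^2$ estimates. Summing gives the stated bound.

**Halving.** Put $u=t+2\gamma$. Condition on the set $X$ at the start of pass $j$, and let $x\in X\cap B_u(a)$. If the score of $x$ is accurate, it exceeds $t+\gamma$. If $x$ is dropped nevertheless, then at least $|X|/2$ elements score above $t+\gamma$. At most $m<|X|/4$ of them lie in $B_t(a)$, so more than $|X|/4$ scores are inaccurate. By Markov's inequality, this has probability at most $4\eta_j$.

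Thus $x$ is dropped in pass $j$ with probability at most $5\eta_j$. Sum over $j$ and over the at most $m$ elements of $Q\cap B_u(a)$. With probability at least $1-\eta/2$, the final set $X$ satisfies
$$Q\cap B_u(a)\subseteq X.\tag{2}$$
Also, with probability at least $1-\eta/2$, all estimates in step 4 are accurate. Assume both events.

**Climbing.** Each move in step 6 replaces $b$ by an element of $B_u(b)$. By Lemma 5 and induction, $b$ stays in $B_u(a)\cup\{a\}\subseteq B_t(a)\cup\{a\}$.

Each move also goes strictly up in $\succ$ and lands in $X$, so no move is available after $|X|$ repetitions. By accuracy, $X\cap B_{t+4\gamma}(b)=\emptyset$. On the other hand, Lemma 5 and (2) give
$$Q\cap B_{t+4\gamma}(b)\subseteq Q\cap B_u(b)\subseteq Q\cap B_u(a)\subseteq X.$$
Hence $Q\cap B_{t+4\gamma}(b)=\emptyset$. $\square$

### B.3. Proof for Theorem 3

*Proof.* **Correctness.** Call $x$ *$k$-good* if $|B_{t_k}(x)|\le2^k\ell_k$. The first anchor is $(K+1)$-good because $2^{K+1}>n$.

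Condition on a history before round $k$ in which $r_{k+1}$ is $(k+1)$-good. Write $\ell=\ell_k$, $m=60\ell$ and $B=B_{t_{k+1}}(r_{k+1})$. Then $|B|\le2^{k+1}(\ell+4)\le2^{k+2}\ell$ and $2^{-k}\le|Q_k|/n\le2^{1-k}$. Consider three bad events.

1. *$Q_k$ contains more than $m$ elements of $B$.* This has probability at most $\binom{|B|}m2^{(1-k)m}\le(8e/60)^m\le e^{-\ell}$.

2. *$Q_k$ misses $B_{t_k}(x)$ for some $x\in B\cup\{r_{k+1}\}$ that is not $k$-good.* For each such $x$, this has probability at most $(1-|B_{t_k}(x)|/n)^{|Q_k|}\le e^{-\ell}$.

3. *The first event does not occur, but the conclusion of Lemma 2 fails.* This has probability at most $e^{-\ell}$.

Since $\ell\le e^{\ell/2}$, their total probability is at most
$$(2^{k+2}\ell+3)e^{-\ell}\le2^{k+3}e^{-\ell/2}\le2^{k+3}e^{-2k}\frac\delta{16}\le\frac\delta{2^{k+1}}.$$

If none occurs, then $r_k\in B\cup\{r_{k+1}\}$ and $Q_k$ misses $B_{t_k}(r_k)$. As the second event did not occur, $r_k$ is $k$-good, and the argument continues to the next round.

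So with probability at least $1-\delta$, no bad event occurs in any round. In the last round $Q_0=[n]$ and $t_0=\epsilon$, and therefore $B_\epsilon(r_0)=\emptyset$.

**Comparisons.** Round $k$ has $\gamma=\epsilon/(4(k+1)(k+2))$, and both $m$ and $\log(m/\eta)$ are $\mathcal O(k+L)$. By Lemma 2, the total is at most a constant times
$$\frac1{\epsilon^2}\sum_{k=0}^K\Big(\frac n{2^k}+(k+L)^2\Big)(k+L)(k+1)^4=\mathcal O\Big(\frac{nL+L^3\log^5n+\log^8n}{\epsilon^2}\Big).$$
Since $L\ge\log2$, we have $\log^8n=\mathcal O(nL)$. Finally, if $\delta\ge\min(1/n,e^{-n^{1/4}})$, then $L\le\max(\log n,n^{1/4})$. Hence $L^2\log^5n=\mathcal O(n)$, and the total is $\mathcal O(nL/\epsilon^2)$. $\square$
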